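# Time-Inconsistent Problems for Controlled Markov Chains without a Lipschitz Minimizer: Undecidability on a Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence and uniqueness theory of Mei and Yin for time-inconsistent control of continuous-time Markov chains requires the Hamiltonian to have a Lipschitz minimizer. This paper studies how far that hypothesis can be relaxed. Fix any rational horizon and any discount function that mixes two distinct exponentials with rational parameters. For time-homogeneous models with finitely many states and actions and rational data, we prove that the existence of an equilibrium that is right-continuous with left limits is undecidable. Moreover, no always-terminating algorithm finds the value to within a certain fixed error on all models whose equilibrium is unique and piecewise constant. Measurable randomized equilibria always exist, but their uniqueness is $\Pi^0_2$-complete, and in one model none of them is computable. For continuous minimizers and costs that are $C^1$ in the evaluation time, we determine exactly which concave moduli of continuity guarantee uniqueness. All costs are distribution-independent.

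**Keywords** time-inconsistent, Markov chain, equilibrium, chattering, undecidability.

## 1 Introduction

Under non-exponential discounting, a plan that is optimal today need not be optimal tomorrow. One then looks for an equilibrium, that is, a strategy which no brief deviation improves to first order [8, 17]. Mei and Yin [13] developed this theory for finite-state continuous-time chains on a finite horizon. They solve the equilibrium Hamilton–Jacobi (HJ) equation uniquely on every horizon for distribution-independent costs, and treat distribution-dependent costs on short horizons. Both steps use their Assumption (B3): the minimizer of the Hamiltonian is a Lipschitz function of the value vector.

This assumption excludes the most basic Markov decision problems, those with finitely many actions. With exponential discounting such problems cause no difficulty. The value is the unique solution of a Lipschitz differential equation, and Miller [14] proved that some optimal strategy is piecewise constant. Even exact time-bounded reachability is decidable under Schanuel's conjecture [12]. It is therefore natural to ask whether (B3) can be removed, or replaced by a test of the data that identifies the well-posed models.

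Several recent works bear on this question. For infinite-horizon chains, equilibria are studied in [10], randomized equilibria are constructed in [2], and [5] gives a unique equilibrium to which policy iteration fails to converge. The closest negative result is due to Lü, Ma and Wang [11], who show that for degenerate diffusions a continuous equilibrium can fail to exist or to be unique. On the computational side, [7] bounds the incentive to deviate from a time-discretized equilibrium, and [6] gives convergence rates near a smooth equilibrium. These results leave open whether well-posedness can be decided for a finite model, and whether its equilibrium value can be computed.

We answer both questions negatively. Let the discount be any mixture of two distinct exponentials with rational parameters, and let the rational horizon be as short as we please. We construct two fixed chains with rational rates, whose costs depend on an integer $n$ only through $2^{-n}$.

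In the first chain, an equilibrium in the sense of [13] exists exactly when the $n$th Turing machine halts. It is then unique and piecewise constant, and its value reveals the machine's answer with a fixed margin (Theorem 4.1). Allowing measurable randomized strategies restores existence. However, the second chain shows that uniqueness is then $\Pi^0_2$-complete and that every equilibrium can be noncomputable (Theorem 4.2). These last two lower bounds match the upper bounds of Proposition 2.3.

As a complement, we consider continuous minimizers and costs that are $C^1$ in the evaluation time. There the Lipschitz modulus can be replaced by a concave modulus $\omega$ exactly when $\int_0 du/\sqrt{u\omega(u)}=\infty$ (Theorem 5.1).

The main construction rests on a stream of payments that is worth nothing to the current decision maker but has nonzero value to earlier ones. Attaching this stream to an action leaves the current choice unaffected, but makes that choice act on the *second* derivative of the value. In this way the HJ equation reproduces the motion of a particle under piecewise constant forces.

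Some ingredients are borrowed. Self-similar chattering goes back to Fuller [9]. Running a machine in geometrically shrinking time steps is known for hybrid systems [1, 4], and reversible simulation with a history is due to Bennett [3]. Linear differential equations are embedded in Markov decision processes in [12]. A differential equation with no computable solution was constructed in [16]; its right-hand side is a general computable function, whereas our data are finitely many rational numbers.

Section 2 sets up the problem. Section 3 embeds relay systems in the HJ equation and shows how they compute. Section 4 proves the main theorems, Section 5 treats continuous minimizers, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Vectors and functions carry the sup-norm, and $x^+=\max(x,0)$. A continuous function on $[0,T]$ is *computable* if an algorithm produces rational piecewise linear approximations to it of any requested accuracy.

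Let $(\varphi_n)$ be a standard enumeration of the partial computable functions, and put
$$H_0=\{n:\varphi_n(n)=0\},\qquad H_1=\{n:\varphi_n(n)\text{ is defined and nonzero}\}.$$
We use the following classical facts; see [18] for the first two and [15] for the third.

* **(F1)** The set $H_0\cup H_1$ is undecidable, and $\{n:\varphi_n\text{ is total}\}$ is $\Pi^0_2$-complete.
* **(F2)** No computable set separates $H_0$ from $H_1$. An oracle computes a separating set if and only if it computes a path through every infinite computable tree with computably bounded branching. Such an oracle is said to have *PA degree*.
* **(F3)** There is a counter machine which, started with counters $(n,m,0,\dots,0)$, reaches a state $q_0$ if $\varphi_n(m)=0$, reaches a state $q_1$ if $\varphi_n(m)$ is defined and nonzero, and otherwise reaches neither. The states $q_0,q_1$ repeat forever. Every other state either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

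### 2.2 Controlled Markov Chain

The following assumption is in force through Section 4.

**Assumption (A)**

* **(A1)** The horizon $T>0$ is rational, and $h(t)=w_1e^{-r_1t}+w_2e^{-r_2t}$ with rational $0\le r_1<r_2$ and rational $w_1,w_2>0$ summing to $1$. Both $T$ and $h$ are fixed. We write $\delta=r_2-r_1$.
* **(A2)** A *model* consists of a finite state space $M$, finite action sets $U(i)$, rational generator rows $q^a(i,\cdot)$ for $a\in U(i)$, and costs $c,g\in\mathbb Q^M$.

We write $s$ for calendar time and $t=T-s$ for the time remaining. A *strategy* $\pi$ assigns, measurably in $t$, a probability $\pi_t(i)$ on $U(i)$ to each state. Put $Q^aV(i)=\sum_jq^a(i,j)V(j)$, and define $Q^{\pi_t}$ by averaging. The cost from time $s$, evaluated at time $\tau$, is
$$J_{\tau,s}(i,\pi)=\mathbb E\Big[\int_s^Th(u-\tau)c(X_u)\,du+h(T-\tau)g(X_T)\,\Big|\,X_s=i\Big].$$
Thus $J_{\tau,s}=\sum_kw_ke^{-r_k(s-\tau)}V^k_{T-s}$, where
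$$\dot V^k_t=(Q^{\pi_t}-r_k)V^k_t+c,\qquad V^k_0=g,\qquad k=1,2.\tag{2.1}$$
The *value function* of $\pi$ is $\theta_t=w_1V^1_t+w_2V^2_t=J_{s,s}$.

**Definition 2.1.** A strategy is an *equilibrium* if
$$Q^{\pi_t}\theta_t(i)=\min_{a\in U(i)}Q^a\theta_t(i)\quad\text{for all $i$ and almost all $t$}.\tag{2.2}$$
Strategies that agree almost everywhere are identified. An equilibrium is *regular* if it has a version that is right-continuous with left limits in calendar time.

**Remark 2.2.** (1) Replacing $\pi$ by $\pi'$ during $[s,s+\varepsilon)$ changes $J_{s,s}(i)$ by
$$\int_{t-\varepsilon}^t(Q^{\pi'_u}-Q^{\pi_u})\theta_t(i)\,du+O(\varepsilon^2).$$
Hence the regular equilibria are exactly those of [13, Definition 3.1], with mixed actions allowed.

(2) Adding a constant to $c$ or $g$ changes neither the equilibria nor the differences between the values of two states. We may therefore use signed costs. After such a shift, every model satisfies all of Assumptions (A)–(C) of [13] except possibly (B3).

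(3) In an equilibrium, $\dot\theta=\min_aQ^a\theta+c-\sum_kw_kr_kV^k$ almost everywhere. The right side is continuous, so $\theta$ is $C^1$.

To speak of computing a strategy, we identify it with its primitive $\Pi_t=\int_0^t\pi_u\,du$.

**Proposition 2.3.** *Every model has an equilibrium. Uniqueness of the equilibrium, and uniqueness of the equilibrium value function, are $\Pi^0_2$ properties of the model. Every oracle of PA degree computes an equilibrium, and every strategy computes its value function.*

*Proof.* The set $\mathcal K$ of primitives is compact. One can compute finite $2^{-j}$-nets $\mathcal K_j$ of it consisting of primitives of rational step strategies. Equilibria are the zeros of the nonnegative function
$$\mathrm{Reg}(\Pi)=\sum_i\int_0^T\Big(Q^{\pi_t}\theta_t(i)-\min_aQ^a\theta_t(i)\Big)dt.$$
The solutions of (2.1) are uniformly bounded and uniformly Lipschitz. For any such solution $V$, integration by parts bounds $\int_0^t(Q^{\pi_u}-Q^{\pi'_u})V_u\,du$ by a multiple of $\|\Pi-\Pi'\|$. By Gronwall's inequality, $\theta$ and $\mathrm{Reg}$ are therefore $L$-Lipschitz functions of $\Pi$, for an integer $L$ computable from the model. They are computable on the nets, and hence computable from $\Pi$.

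Divide $[0,T]$ into $N$ equal steps. On each successive step, use actions minimizing $Q^a\theta$ at its left end. Since $\theta$ is uniformly Lipschitz in $t$, this gives $\mathrm{Reg}=O(1/N)$. By compactness, $\mathrm{Reg}$ has a zero.

The zero is unique if and only if, for every integer $j\ge1$,
$$\min_{\Pi,\Pi'\in\mathcal K}\Big[\mathrm{Reg}(\Pi)+\mathrm{Reg}(\Pi')+\big(1/j-\|\Pi-\Pi'\|\big)^+\Big]>0.$$
These minima are uniformly computable using the nets, so the condition is $\Pi^0_2$. For value functions, use $\|\theta-\theta'\|$ in the last term.

Finally, let $\mathrm{Reg}_j$ be a computable rational $2^{-j}$-approximation of $\mathrm{Reg}$ on $\mathcal K_j$. Consider the finite sequences of elements $\Pi^j\in\mathcal K_j$ satisfying
$$\|\Pi^j-\Pi^{j+1}\|\le2^{1-j},\qquad \mathrm{Reg}_j(\Pi^j)\le(L+1)2^{-j}.$$
They form a computable tree with computably bounded branching. It is infinite, because the approximations of a zero belong to it. Every infinite path converges to a zero at rate $2^{2-j}$. Now apply (F2). ∎

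## 3 Relay Systems inside the Equilibrium Equation

### 3.1 Definition of a Relay System

**Definition 3.1.** A *switch* on $\mathbb R^N$ is a list $\sigma=(b;\ell_1,\dots,\ell_p)$ consisting of a rational vector and rational linear forms. We set $\ell_0=0$. A switch with $b=0$ is a *probe*. A *relay system* is a finite family of switches.

A *motion* is a $C^1$ curve $x(\xi)$ with Lipschitz derivative, together with measurable selections $a_\sigma(\xi)\in\operatorname{argmin}_a\ell_{\sigma,a}(x(\xi))$, such that almost everywhere
$$\ddot x=\sum_\sigma b_\sigma\mathbf 1\{a_\sigma=0\}.\tag{3.1}$$

We call a switch *on* when it selects $0$, and *off* otherwise. The *jet* of a form $\ell$ at time $\xi$ is the pair $(\ell(x(\xi)),\ell(\dot x(\xi)))$. Jets are ordered lexicographically.

A switch is *determined* at $\xi$ if exactly one of $\ell_0,\dots,\ell_p$ has the least jet. That form is then the only minimizer on some interval $(\xi,\xi+\eta)$. Consequently, ties occur at only countably many of the times at which the switch is determined.

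For $\lambda>0$, the rescaling $x\mapsto\lambda^2x(\cdot/\lambda)$ preserves motions and the order of jets.

### 3.2 Embedding in a Controlled Chain

Put $\Lambda=r_2+7\delta$ and
$$\xi(t)=\tfrac14+C(e^{\delta t}-1)^3,$$
where the rational number $C$ is so large that $\xi(T)\ge17$. Let $\mathcal E$ be the rational span of the functions $e^{(i\delta-\Lambda)t}$, $0\le i\le6$. For $j=0,1,2$, put
$$\lambda_j=(7-j)\delta,\qquad k_j(t)=e^{-\lambda_jt}(e^{-r_1t}-e^{-r_2t}).$$

**Lemma 3.2.** *There are $\gamma_0,\gamma_1,\gamma_2\in\mathcal E$, with $\gamma_j(0)=\dot\gamma_j(0)=0$ and $\gamma_2>0$ on $(0,T]$, such that*
$$\sum_{j=0}^2k_j(t-u)\gamma_j(u)=e^{-\Lambda t}\big(\xi(t)-\xi(u)\big)\dot\xi(u).\tag{3.2}$$

*Proof.* Write
$$\xi(t)-\xi(u)=(e^{\delta t}-e^{\delta u})\sum_{j=0}^2e^{j\delta t}P_j(e^{\delta u}),$$
where $P_j$ is a rational polynomial of degree $2-j$ and $P_2=C$. Since $\lambda_j+r_1=\Lambda-(j+1)\delta$, we have
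$$k_j(t-u)=e^{-\Lambda t}e^{j\delta t}(e^{\delta t}-e^{\delta u})\,e^{(\Lambda-(j+1)\delta)u}.$$
Take $\gamma_j(u)=e^{((j+1)\delta-\Lambda)u}P_j(e^{\delta u})\dot\xi(u)$, and note that $\dot\xi$ has a double zero at $0$. ∎

Our chains have an absorbing state $\dagger$ with zero costs, so that $V^k(\dagger)=0$. A *source* is an uncontrolled state that can jump only to $\dagger$.

**Lemma 3.3.** *Let $Z^1,Z^2\in\mathcal E$ satisfy*
$$Z^1(0)=Z^2(0)=\big(\dot Z^1(0)-\dot Z^2(0)\big)/\delta.$$
*Then there are finitely many sources whose values $V^k$ sum to $Z^k$, for $k=1,2$. Their rates are fixed rational numbers, and their costs are rational linear functions of $(Z^1,Z^2)$.*

*Proof.* Put
$$\beta=(e^{r_1t}\dot Z^1-e^{r_2t}\dot Z^2)/\delta,\qquad \alpha=e^{r_1t}\dot Z^1-\dot\beta+r_1\beta.$$
Then $\alpha+\dot\beta-r_k\beta=e^{r_kt}\dot Z^k$ and $\beta(0)=Z^k(0)$ for both $k$. Hence
$$Z^k(t)=\int_0^te^{-r_ku}\alpha(u)\,du+e^{-r_kt}\beta(t).$$
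Expand $\alpha=\sum_\lambda c_\lambda e^{-\lambda t}$ and $\beta=\sum_\lambda g_\lambda e^{-\lambda t}$, where $\lambda$ ranges over the positive rationals $\Lambda-r_k-i\delta$. For each $\lambda$, take a source with exit rate $\lambda$, running cost $c_\lambda$ and terminal cost $g_\lambda$. ∎

**Proposition 3.4.** *To each relay system one can associate a chain with rational rates, and costs that are rational linear functions of $(x_0,v_0)\in\mathbb Q^{2N}$. Each switch $\sigma$ has six states $d^\pm_{\sigma,j}$, $j=0,1,2$, whose actions are the indices of its forms. All other states are uncontrolled.*

*Let $x$ be a motion on $[\frac14,\xi(T)]$ with initial position $x_0$ and initial velocity $v_0$. Say that $\pi$* follows *$x$ if, for almost every $t$, it plays $a_\sigma(\xi(t))$ at the states of each non-probe switch, and is supported on $\operatorname{argmin}_a\ell_{\sigma,a}(x(\xi(t)))$ at the states of each probe.*

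* **(a)** *Every strategy that follows $x$ is an equilibrium.*
* **(b)** *Let $t_1\le T$. Suppose that each non-probe switch has a unique minimizer at $\frac14$ and is determined on $[\frac14,\xi(t_1))$. Then every equilibrium follows $x$ on $[0,t_1]$.*
* **(c)** *There is a rational $\varepsilon>0$, independent of $(x_0,v_0)$, with the following property. Put $\Delta_\sigma=\theta(d^+_{\sigma,2})-\theta(d^-_{\sigma,2})$. On any interval where these two states play the same pure action $a(t)$,*
$$(\partial_t+\lambda_2+r_1)(\partial_t+\lambda_2+r_2)\Delta_\sigma=\varepsilon\delta\,\gamma_2\mathbf 1\{a=0\}\tag{3.3}$$
*in the sense of distributions. If the interval is $[0,T]$, then*
$$\Delta_\sigma(T)=\varepsilon\int_0^Tk_2(T-u)\gamma_2(u)\mathbf 1\{a(u)=0\}\,du.\tag{3.4}$$

*Proof.* **Step 1: sources.** Apply Lemma 3.3 to $(\gamma_j/w_1,-\gamma_j/w_2)$. This gives linear forms $\Gamma_j$ in the values of sources such that
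$$w_1\Gamma_j(V^1_t)=\gamma_j(t)=-w_2\Gamma_j(V^2_t),\qquad\text{and so}\qquad\Gamma_j(\theta_t)=0.$$
Next put
$$Z=e^{-\Lambda t}\big(x_0+(\xi(t)-\tfrac14)v_0\big),\qquad \tilde Z=e^{-\Lambda t}(e^{\delta t}-1)x_0.$$
Each coordinate of the pair $(Z+w_2\tilde Z,\;Z-w_1\tilde Z)$ satisfies the hypothesis of Lemma 3.3. With further sources we therefore obtain a fixed linear map $F$ such that $F(\theta_t)=Z(t)$.

**Step 2: controlled states.** Give the states $d^\pm_{\sigma,j}$ zero costs. For rational $\varepsilon\in(0,1]$ and $V\in\mathbb R^M$, define
$$\mathcal X(V)=\varepsilon F(V)+\sum_{\sigma,j}b_\sigma\big[V(d^+_{\sigma,j})-V(d^-_{\sigma,j})\big].$$
For a state $d=d^\pm_{\sigma,j}$ and an action $a$, write
$$\ell_{\sigma,a}(\mathcal X(V))\pm\tfrac12\mathbf 1\{a=0\}\Gamma_j(V)=\sum_{i\ne\dagger}\alpha_iV(i).$$
Choose an integer $B$ that bounds all these coefficients in absolute value, uniformly in $\varepsilon$. Under action $a$, let $d$ jump to each $i\ne\dagger$ at rate $\varepsilon(B+\alpha_i)$; a jump to $d$ itself has no effect. Let $d$ jump to $\dagger$ at the rate that makes the total equal to $\lambda_j$. Fix $\varepsilon$ so small that this last rate is always nonnegative. When $V(\dagger)=0$, we get
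$$Q^aV(d)=-\lambda_jV(d)+\varepsilon B\sum_iV(i)+\varepsilon\ell_{\sigma,a}(\mathcal X(V))\pm\tfrac\varepsilon2\mathbf 1\{a=0\}\Gamma_j(V).\tag{3.5}$$

Put $\tilde x(t)=\varepsilon^{-1}e^{\Lambda t}\mathcal X(\theta_t)$. Since $\Gamma_j(\theta_t)=0$, condition (2.2) at the states of $\sigma$ says exactly that $\pi_t$ is supported on $\operatorname{argmin}_a\ell_{\sigma,a}(\tilde x(t))$.

**Step 3: the dynamics.** Let $D^k=V^k(d^+_{\sigma,j})-V^k(d^-_{\sigma,j})$, so that $D^k(0)=0$. While the two states play the same action $a$, equations (2.1) and (3.5) give
$$(\partial_t+\lambda_j+r_k)\,w_kD^k=(-1)^{k+1}\varepsilon\gamma_j\mathbf 1\{a=0\}.$$
Hence $(\partial_t+\lambda_j+r_1)(w_1D^1+w_2D^2)=-\delta w_2D^2$, and (3.3) follows. If the actions agree on $[0,t]$, integration gives
$$w_1D^1(t)+w_2D^2(t)=\varepsilon\int_0^tk_j(t-u)\gamma_j(u)\mathbf 1\{a(u)=0\}\,du,$$
which includes (3.4).

Now suppose that $\pi$ follows $x$ at the non-probe switches on $[0,t_0]$. Probes do not contribute to $\mathcal X$. Summing the last formula and using (3.2) and (3.1), we obtain for $t\le t_0$
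$$\tilde x(t)=x_0+(\xi(t)-\tfrac14)v_0+\int_{1/4}^{\xi(t)}(\xi(t)-\eta)\,\ddot x(\eta)\,d\eta=x(\xi(t)).\tag{3.6}$$
Taking $t_0=T$ and using Step 2 proves (a).

**Step 4: proof of (b).** Let $\pi$ be an equilibrium. Let $t_0\le t_1$ be maximal such that $\pi$ follows $x$ at the non-probe switches on $[0,t_0]$, and suppose that $t_0<t_1$.

By Remark 2.2(3), $\tilde x$ is $C^1$. If $t_0>0$, then (3.6) shows that $\tilde x$ and $x\circ\xi$ have the same value and derivative at $t_0$. Also $\dot\xi(t_0)>0$. Hence, for each non-probe switch, the form with the least jet is the only minimizer along both curves just after $t_0$. If $t_0=0$, the same conclusion follows by continuity from the uniqueness of the minimizer at $x_0$.

Step 2 now contradicts the maximality of $t_0$. So (3.6) holds on $[0,t_1]$, and Step 2 also gives the required behaviour at the probes. ∎

### 3.3 Infinitely Many Computation Steps in Finite Time

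Let $S(\xi)=8+\xi/2$. The intervals $S^k[0,8]$, $k\ge0$, are called *cycles*, and they fill $[0,16)$.

Take rational knots $0=\xi_0<\dots<\xi_P=8$ with $P\ge3$, and extend them to all integer indices by $\xi_{i+P}=S(\xi_i)$. A *clock function* is a $C^1$ function $\zeta$ on $(-\infty,16)$ that is a rational polynomial of degree at most two between consecutive knots and satisfies $\zeta\circ S=\zeta/4$. Note that $\ddot\zeta\circ S=\ddot\zeta$.

**Lemma 3.5.** *Each interval $(\xi_j,\xi_{j+1})$ has a* marker*: a clock function that is positive on this interval and its images under the powers of $S$, has simple zeros at their endpoints, and is negative elsewhere.*

*Proof.* Put $d_i=\xi_{i+1}-\xi_i$. Let $\alpha_j=d_j$, let $\alpha_{j\pm1}=-d_{j\pm1}$, and let $\alpha_i=-1$ for $j+2\le i\le j+P-2$. Extend by $\alpha_{i+P}=\alpha_i/4$. For $0\le u\le1$, define
$$\beta_i=\frac{d_i\alpha_{i-1}+d_{i-1}\alpha_i}{d_{i-1}+d_i},\qquad \zeta(\xi_i+ud_i)=\beta_i(1-u)^2+2\alpha_iu(1-u)+\beta_{i+1}u^2.$$
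Both one-sided derivatives at $\xi_i$ equal $2(\alpha_i-\alpha_{i-1})/(d_{i-1}+d_i)$, which is nonzero for $i=j,j+1$. Moreover, $\beta_i=0$ for $i\equiv j,j+1\pmod P$, and $\beta_i<0$ otherwise. The assertions follow. ∎

Any finite list of clock functions that contains a marker of each of the $P$ intervals is a motion of a relay system. Indeed, take one switch for each interval. Its form is the marker coordinate, and its vector lists the second derivatives of all the functions on that interval. We call such a system a *clock*.

An *instruction* on a vector $y$ of registers is an update
$$y_i\leftarrow y_i+\alpha A(y)^+,$$
where $\alpha$ is rational and $A$ is a rational affine function that does not involve $y_i$. A *program* is a finite sequence of instructions. It is *safe* on a bounded set of inputs if, on those inputs, no instruction meets a value $A(y)\in(0,1)$.

**Proposition 3.6.** *Let $Y\subset\mathbb R^d$ be bounded, and let $\Phi:Y\to Y$ and $G:Y\to\mathbb R^p$. Suppose that a program is safe on $Y\times\{0\}$, never reads its last $p$ registers, and takes $(y,0)$ to $(\Phi(y)/4,G(y))$.*

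*Then there is a relay system with clock coordinates, $d$ work coordinates and $p$ output coordinates. Each switch has a single form $\ell_1$, which does not involve the outputs. For every $y\in Y$, the system has a motion on $[0,16]$ with the following properties.*

* **(i)** *The clock is independent of $y$. It contains markers $\mu_j$ of $(j,j+1)$ for $j=1,\dots,7$.*
* **(ii)** *Put $p_k=\big(4^{-k}\Phi^k(y),\sum_{i<k}4^{-i}G(\Phi^i(y))\big)$. The registers rest at $p_k$ during $S^k[0,\frac12]$ and at $p_{k+1}$ during $S^k[1,8]$. In between, the instructions are executed in order at scale $4^{-k}$, each moving its register monotonically.*
* **(iii)** *Every form $\ell_1$ has a nonzero jet throughout $[0,16)$ and a nonzero value at $\frac14$.*
* **(iv)** *In cycle $k$, the clock and work coordinates are $O(4^{-k})$ and all velocities are $O(2^{-k})$, uniformly in $y$.*

*Proof.* Choose an integer $R>1$ that exceeds $|A|$, for every $A$ in the program, on the convex hull of all register contents that occur. Assign to each instruction two rational times $\xi'<\xi''$, in the order of the program. Choose these times and a rational $\rho>0$ so that the closed intervals of radius $\rho$ around them are disjoint and lie in $(\frac12,1)$.

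Consider an instruction $y_i\leftarrow y_i+\alpha A(y)^+$ and one of its times $\bar\xi$. By rounding the corners of a piecewise linear function, choose a $C^1$ piecewise quadratic function $\nu$ on $[0,8]$, with rational knots and coefficients, such that:

* $\nu(\xi)=R|\xi-\bar\xi|/\rho$ wherever this quantity lies in $[\frac12,R]$;
* $0<\nu\le\frac12$ closer to $\bar\xi$, and $\nu\ge R$ farther from it;
* $\nu$ is constant on $[0,\frac12]$ and on $[1,8]$, with $\nu(0)-A(0)=4(\nu(8)-A(0))$.

Then $\zeta=\nu-A(0)$ extends to a clock function. Take as knots $0,\frac12,1,2,\dots,8$ and the knots of all the functions $\nu$. Form a clock from the markers and all the functions $\zeta$.

For each $\zeta$, add a switch with the linear form $A(y)-A(0)-\zeta$. In cycle $0$ this form equals $A(y)-\nu$. The switch acts on register $i$ with force
$$\pm\frac{\alpha R}{2\rho(\xi''-\xi')},$$
where the sign is $+$ for $\xi'$ and $-$ for $\xi''$.

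Suppose that the registers are at rest before this instruction, with $A(y)=v$. The value of $A$ does not change when register $i$ moves. If $v\le0$, both forms stay negative. Otherwise $1\le v<R$, and each form is positive exactly on an interval of length $2\rho v/R$ centred at its time, with simple zeros at the ends. The two opposite pulses move register $i$ monotonically by $\alpha v$ and leave it at rest. Meanwhile the forms of all other instructions are negative, because $A<R\le\nu$ for them.

This constructs cycle $0$ for every input in $Y$. For cycle $k$, rescale cycle $0$ with input $\Phi^k(y)$ by $\lambda=2^{-k}$, and translate the outputs, which no form reads. Positions and velocities match at the junctions, and (i)–(iv) follow. The acceleration is bounded, so the motion extends to $\xi=16$. ∎

When the registers are bounded, each of the following quantities can be added to or subtracted from a register safely, provided that it does not involve that register. Here $B$ is a large integer.

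* An affine function, since $A=(A+B)^+-B^+$.
* The product of an affine function and a register $f\in\{0,1\}$, since $fA=(A+B(2f-1))^+-Bf^+$.
* The indicator $\mathbf 1\{A>0\}=(A+1)^+-A^+$, when $|A|\ge1$. After scaling and subtraction, this also gives the indicator that $A$ lies in a rational interval, provided that its values stay a fixed distance from the endpoints.

**Lemma 3.7.** *There is a relay system as in Proposition 3.6, with two outputs $o_0,o_1$, and there are motions $x^{n,m}$ of it with the following properties. The initial work vector is a rational affine function $W(2^{-n},2^{-m})$. Each output is changed by a single instruction. In cycle $k$, the output $o_i$ increases by $4^{-k}$ if the machine of (F3), on input $(n,m)$, is in state $q_i$ after $k$ steps. Otherwise $o_i$ does not move in that cycle.*

*Proof.* Number the machine states by integers. Encode a configuration as
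$$y=(q,2^{-n_1},\dots,2^{-n_l},\chi),$$
where $n_1,\dots,n_l$ are the counters and $\chi\in[0,1]$ is a history register, initially $0$. Divide the configurations into branches $j=1,\dots,J$, according to the state and, for a testing state, the outcome of the test.

The quantity $2q+2^{-n_i}$ equals $2q+1$ if $n_i=0$, and lies in $[2q,2q+\frac12]$ otherwise. Hence each branch is described by an interval condition of the kind allowed above.

On branch $j$, let $A_j$ be the following invertible affine map. It translates $q$ to the next state, multiplies the relevant counter coordinate by $\frac12$, $1$ or $2$, and sends $\chi$ to $\chi'=(\chi+2j)/(2J+1)$. The branch can be recovered from $\chi'$ by another such interval condition, because $(2J+1)\chi'\in[2j,2j+1]$.

Add a second bank of registers $y'$ and flags $f_j$, all initially zero. Run the following program.

1. Add the indicator of branch $j$ to $f_j$, for each $j$.
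2. Add $f^+$ to $o_i$, where $f$ is the flag of the branch of $q_i$, for $i=0,1$.
3. Add $\sum_jf_jA_j(y)$ to $y'$.
4. Subtract $\sum_jf_jA_j^{-1}(y')$ from $y$, leaving $y=0$.
5. Clear the flags by reading the branch from $\chi'$.
6. Add $y'/4$ to $y$, and then subtract $4y$ from $y'$.

This program is safe. It restores the auxiliary registers to zero and replaces $y$ by one quarter of the next encoded configuration. Apply Proposition 3.6. ∎

## 4 Undecidability of Existence and Uniqueness

A *family* is a sequence of models with common states, actions and rates, whose costs are $c+2^{-n}c'$ and $g+2^{-n}g'$ for fixed rational vectors $c,c',g,g'$.

### 4.1 Regular Equilibria

**Theorem 4.1.** *For every $T$ and $h$ as in (A1), there are $\varepsilon_0>0$ and a family with at most three actions per state such that the following hold.*

* **(a)** *If $\varphi_n(n)$ is defined, model $n$ has exactly one equilibrium. It is pure and has finitely many switching times.*
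* **(b)** *If $\varphi_n(n)$ is undefined, model $n$ has no regular equilibrium, pure or randomized.*
* **(c)** *No computable sequence $(y_n)$ in $\mathbb Q^M$ is within $\varepsilon_0$ of the equilibrium value $\theta_T$ for every $n$ in case (a). No total computable function of $n$ bounds the number of switching times in case (a).*

*In particular, the existence of a regular equilibrium is undecidable.*

*Proof.* Start from Lemma 3.7 and add two clock functions $\zeta_1,\zeta_2$. In cycle $0$, each falls from $2$ to $\frac12$ and is otherwise constant. The fall has acceleration $-\frac32$ for one time unit and $\frac32$ for the next. It takes place on $[1,3]$ for $\zeta_1$ and on $[3,5]$ for $\zeta_2$.

Put $\kappa=\zeta_2-o_0-o_1$. Replace every switch $(b;\ell)$ by $(b;\ell,K\kappa)$, where the positive integer $K$ is chosen below. Add the probe $\sigma=(0;o_1-\zeta_1)$. Apply Proposition 3.4 with the position and velocity of $x^{n,n}$ at time $\frac14$. These are affine in $2^{-n}$, so we obtain a family.

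While $\kappa>0$, the new form is never minimal. During that time $x^{n,n}$ remains a motion, and it satisfies the hypotheses of Proposition 3.4(b) by Proposition 3.6(iii).

*Proof of (b).* Here the outputs vanish, so $\kappa>0$ on $[0,16)$. After time $16$, let the motion rest at the origin with all switches off. Every equilibrium follows this motion up to $t^*=\xi^{-1}(16)<T$.

Consider a state belonging to the switch of $\mu_1$. For every $k$, the probability of action $0$ at this state equals $1$ almost everywhere on $\xi^{-1}(S^k(1,2))$, and equals $0$ almost everywhere on $\xi^{-1}(S^k(2,3))$. These intervals increase to $t^*$. So no version of the equilibrium has a right limit at calendar time $T-t^*$.

*Proof of (a).* Suppose that the machine first reaches $q_0$ or $q_1$ after $k$ steps. Then $o_0+o_1$ vanishes before cycle $k$, and rises monotonically to $4^{-k}$ by time $S^k(1)$. Let $\bar\xi\in(3,5)$ solve $\zeta_2(\bar\xi)=1$, and put $\beta=-\dot\zeta_2(\bar\xi)>0$. The first zero of $\kappa$ is $\xi_*=S^k(\bar\xi)$, where its slope is $-\beta2^{-k}$.

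By Proposition 3.6(iv), every original form satisfies $|\ell(\dot x(\xi_*))|\le B2^{-k}$, with $B$ independent of $n$. Fix $K>B/\beta$.

From $\xi_*$ on, continue the curve with constant velocity. Along this continuation, $K\kappa$ has a negative jet and $K\kappa-\ell$ has constant negative slope. Thus every non-probe switch is determined, is off after $\xi_*$, and changes its selection at most once after that time. The continued curve is therefore a motion with finitely many switching times.

From $\xi_*$ on, both $o_1$ and $\zeta_1=4^{-k}/2$ are at rest. If $n\in H_0$, the form of the probe is always negative. If $n\in H_1$, it changes sign exactly once, in $S^k(1,3)$, and is positive afterwards. In either case exactly one strategy follows the motion, and Proposition 3.4(a),(b) gives the claim.

*Proof of (c).* By (3.4), $\Delta_\sigma(T)=0$ for $n\in H_0$. For $n\in H_1$,
$$\Delta_\sigma(T)\ge\Delta_0:=\varepsilon\int_{t^*}^Tk_2(T-u)\gamma_2(u)\,du>0,$$
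and $\Delta_0$ does not depend on $n$. Take $\varepsilon_0=\Delta_0/5$. Given a sequence as in (c), compare $y_n(d^+_{\sigma,2})-y_n(d^-_{\sigma,2})$ with a fixed rational number in $(2\Delta_0/5,3\Delta_0/5)$. This computably separates $H_0$ from $H_1$, contrary to (F2).

Finally, the switch of $\mu_1$ turns on in each of the first $k$ cycles. A computable bound on the number of switching times would thus bound the running time of the machine, contrary to (F1). ∎

### 4.2 Measurable Randomized Equilibria

We now nest two clocks. The outer clock runs through the inputs $m=0,1,2,\dots$, and an entire, possibly infinite, computation takes place inside each of its cycles.

**Theorem 4.2.** *For every $T$ and $h$ as in (A1), there is a family with at most four actions per state such that the following hold.*

* **(a)** *If $\varphi_n$ is total, model $n$ has exactly one equilibrium. Otherwise it has equilibria with different value functions. Hence uniqueness of the equilibrium and uniqueness of the equilibrium value function are both $\Pi^0_2$-complete.*
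* **(b)** *One model of the family has no computable equilibrium and no computable equilibrium value function. An oracle computes either of these objects for that model if and only if it has PA degree.*

*Proof.* **Step 1: the outer system.** On $[0,1]^2$, let $\Phi(u)=(u_1,u_2/2)$ and $G(u)=(W(u),W(u))/256$. Use an auxiliary bank $u'$, initially zero. Add $G(u)$ to the outputs, and then perform
$$u'\leftarrow u'+\Phi(u),\qquad u\leftarrow u-\Phi^{-1}(u'),\qquad u\leftarrow u+u'/4,\qquad u'\leftarrow u'-4u.$$
These are affine additions, so Proposition 3.6 applies. Call the result the *outer system*, and let $\mu_j$ denote its markers. With input $(2^{-n},1)$, its cycle $m$ is a rescaled copy of cycle $0$ with input $(2^{-n},2^{-m})$.

**Step 2: the combined system.** Take two *inner* copies of the system of Lemma 3.7. Identify their work coordinates with the two blocks of outputs of the outer system. Replace their outputs by one shared coordinate $o$. The first copy exerts on $o$ the force it would exert on $o_1-o_0$, and the second copy the force it would exert on $o_0-o_1$. Add a force-free coordinate $z=16-\xi$.

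Let $(\zeta(0),\dot\zeta(0))$ be the initial position and velocity of the inner clock. Constant accelerations $b',b''$ on two successive unit intervals take a particle from rest at $0$ to position $\frac32b'+\frac12b''$ with velocity $b'+b''$. Choose rational $b',b''$ so that these equal $\zeta(0)/256$ and $\dot\zeta(0)/16$. Let the outer switches of $\mu_1,\mu_2$ also exert $b',b''$ on the clock of the first copy. Let those of $\mu_5,\mu_6$ do the same for the second copy.

Finally, for a positive integer $K$ chosen below, use the following switches.

| Origin | Switch in the combined system |
|---|---|
| outer switch $(b;\ell)$ | $(b;\ell,z)$ |
| switch $(b;\ell)$ of the first copy | $(b;\ell,K\mu_3,z)$ |
| switch $(b;\ell)$ of the second copy | $(b;\ell,K\mu_7,z)$ |
| new probe $\sigma$ | $(0;o,K\mu_4,z)$ |

**Step 3: the motion.** Before time $16$, the form $z$ is positive and never minimal. No outer form reads an inner coordinate, so the outer clock and work coordinates move as in Step 1.

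We describe cycle $m$, rescaled to $[0,8]$. At its start, the inner coordinates and $o$ are at rest at $0$.

* By time $1$, both inner work banks hold $W(2^{-n},2^{-m})/256$.
* During $[1,3]$, the first inner clock is brought to its scaled initial position and velocity.
* During $[3,4]$, the first copy follows $x^{n,m}(16(\xi-3))/256$. By Proposition 3.6(iv), its clock and work coordinates end at rest at $0$.
* During $[4,5]$, the coordinate $o$ is constant. It is negative if $\varphi_n(m)=0$, positive if $\varphi_n(m)$ is defined and nonzero, and zero if $\varphi_n(m)$ is undefined.
* During $[5,7]$, the second inner clock is started. During $[7,8]$, the second copy repeats the computation and returns $o$ to $0$.

The inner coordinates and $o$ are then again at rest at $0$, so the cycles fit together. At time $16$, every coordinate except $z$ comes to rest at $0$. We keep these coordinates there afterwards.

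**Step 4: the switches are determined.** On a rescaled cycle, Proposition 3.6(iv) and Step 3 give
$$|\ell(x)|+|\ell(\dot x)|\le B$$
for every original inner form $\ell$ and for $\ell=o$, with $B$ independent of $n$, $m$ and $K$. By Lemma 3.5, $|\mu_j|+|\dot\mu_j|\ge\beta>0$ on $[0,8]$. Fix $K>B/\beta$. Then the jet of $K\mu_j$ never equals the jet of such an $\ell$.

Consider a switch of the first copy. Outside $[3,4)$, the jet of $K\mu_3$ is negative, so the switch is determined and off. On $[3,4)$ that jet is positive, so the switch behaves as it does along $x^{n,m}$, and is determined by Proposition 3.6(iii). The second copy is treated in the same way.

The outer switches are determined before time $16$ by Proposition 3.6(iii). From time $16$ on, $z$ has a negative jet and every other form has zero jet, so all switches are determined and off. At time $\frac14$, the outer forms are nonzero, the original inner forms vanish, and $\mu_3,\mu_7<0$. So each non-probe switch has a unique minimizer there.

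Thus the curve of Step 3 is a motion. By Proposition 3.4(a),(b), the equilibria of the resulting family are exactly the strategies that follow it.

**Step 5: proof of (a).** Put $I_m=\xi^{-1}(S^m(4,5))$. By the argument of Step 4, the probe has a unique minimizer almost everywhere outside $\bigcup_mI_m$. On $I_m$, its minimizers are:

* action $1$ alone, if $\varphi_n(m)=0$;
* action $0$ alone, if $\varphi_n(m)$ is defined and nonzero;
* actions $0$ and $1$, if $\varphi_n(m)$ is undefined.

Hence the equilibrium is unique when $\varphi_n$ is total. If $\varphi_n(m)$ is undefined, the six probe states may all play $0$ on $I_m$, or may all play $1$ there. By (3.3), these choices give different value functions. Completeness follows from (F1) and Proposition 2.3.

**Step 6: proof of (b).** Choose $n$ such that $\varphi_n$ is the partial function $m\mapsto\varphi_m(m)$. Let $\theta$ be any equilibrium value function of model $n$.

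Given $m$, compute a rational interval $[\alpha,\alpha']\subset I_m$ of positive length, and put $\phi(t)=(t-\alpha)^2(\alpha'-t)^2$. The number
$$\frac{\int_\alpha^{\alpha'}\Delta_\sigma\,(-\partial_t+\lambda_2+r_1)(-\partial_t+\lambda_2+r_2)\phi\,dt}{\varepsilon\delta\int_\alpha^{\alpha'}\gamma_2\,\phi\,dt}$$
is computable from $\theta$, uniformly in $m$. By (3.3) and integration by parts, it equals $0$ for $m\in H_0$ and $1$ for $m\in H_1$. Computing it to within $\frac14$ and comparing the result with $\frac12$ separates $H_0$ from $H_1$.

So any oracle that computes $\theta$ has PA degree, and in particular $\theta$ is not computable. The statements about strategies, and the converse, follow from Proposition 2.3. ∎

## 5 Continuous Minimizers

When the minimizer is continuous, the possible weakening of (B3) can be described exactly. We now drop Assumption (A) and consider the distribution-independent HJ equation of [13]:
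$$\partial_s\Theta_{\tau,s}+\bar f_{\tau,s}+\Psi(\cdot,\pi_s)+Q^{\pi_s}\Theta_{\tau,s}=0,\qquad\Theta_{\tau,T}=g_\tau,\qquad\pi_s=\psi[\Theta_{s,s}].\tag{5.1}$$
Here $\pi$ is measurable and is indexed by calendar time. Let $\omega$ be continuous, concave and strictly increasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)=1$.

**Assumption (B$_\omega$)** The state space is finite and the action space is a compact metric space. The rates are time-independent and Lipschitz in the action. The functions $\Psi,\bar f,\partial_\tau\bar f,g,\partial_\tau g$ are continuous. The function $v\mapsto\Psi(i,v)+Q^vV(i)$ has a unique minimizer $\psi[V](i)$, and $\psi$ admits a constant multiple of $\omega$ as a modulus of continuity.

**Theorem 5.1.** *Equation (5.1) has at most one solution for all data satisfying (B$_\omega$) if and only if*
$$\int_0^1\frac{du}{\sqrt{u\,\omega(u)}}=\infty.\tag{5.2}$$
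*If (5.2) fails, a two-state example has a continuum of solutions on every horizon.*

*Proof.* Assume (5.2). The derivative $\eta=\partial_\tau\Theta$ is bounded and continuous, and it solves
$$\partial_s\eta+\partial_\tau\bar f+Q^{\pi_s}\eta=0,\qquad\eta_{\tau,T}=\partial_\tau g_\tau.$$
With $t=T-s$, the diagonal $\theta_t=\Theta_{s,s}$ satisfies
$$\dot\theta_t=\min_v\big[\Psi(\cdot,v)+Q^v\theta_t\big]+\bar f_{s,s}-\eta_{s,s}.$$
The minimum is Lipschitz in $\theta_t$, because the rates are bounded. For two solutions, put $D(t)=\|\theta_t-\theta'_t\|$. Gronwall's inequality, applied to these two equations in turn, gives
$$D(t)\le u(t):=C\int_0^t\int_0^{t'}\omega(D(t''))\,dt''\,dt'$$
for some constant $C$. Then $\ddot u\le C\omega(u)$, $\dot u\ge0$ and $u(0)=\dot u(0)=0$. Hence $\dot u^2\le2Cu\,\omega(u)$. By Osgood's lemma and (5.2), $u=0$, so the solutions coincide.

Now suppose that (5.2) fails. Let the actions be $v\in[0,1]$, and let state $1$ jump to the absorbing state $2$ at rate $v$. Take
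$$\Psi(i,v)=\int_0^v\omega^{-1}(u)\,du,\qquad\bar f=(1,0),\qquad g_\tau=(\tau,T).$$
Put $\bar\omega(u)=\omega(\min(u^+,1))$ and $\Omega(u)=\int_0^u\bar\omega$. Then $\psi[V]=(\bar\omega(V(1)-V(2)),0)$, so (B$_\omega$) holds. Also $\min_v[\Psi(1,v)-vu]=-\Omega(u)$. Substitution shows that
$$\Theta_{\tau,s}=\big(T+x(t)+(\tau-s)(1-y(t)),\;T\big)$$
solves (5.1) whenever
$$\dot x=y-\Omega(x),\qquad\dot y=(1-y)\bar\omega(x),\qquad x(0)=y(0)=0.\tag{5.3}$$

One solution of (5.3) is zero. For small $x\ge0$, define $y\ge0$ by
$$\Omega(x)=y+(1-y)\log(1-y).$$
On this curve, the first equation of (5.3) becomes $\dot x=-(1-y)\log(1-y)$, whose right side is asymptotic to $\sqrt{2\Omega(x)}$ as $x\downarrow0$. By concavity, $2\Omega(x)\ge x\omega(x)$ for $x\le1$. Since (5.2) fails, separation of variables gives a solution that leaves $0$ immediately. Differentiating the equation of the curve yields the second equation of (5.3).

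The vector field in (5.3) is continuous and has linear growth, so this solution extends to $[0,T]$. Delaying its departure from $0$ gives a continuum of solutions. ∎

For example, if $\omega(u)$ behaves like $u\log^p(1/u)$ near $0$, uniqueness is guaranteed exactly when $p\le2$, whereas Osgood's condition on $\omega$ would require $p\le1$. Condition (5.2) is the classical criterion for the scalar equation $\ddot u=\omega(u)$. An Osgood condition on a different modulus appears in [11, (H2)].

## 6 Concluding Remarks

For costs that are $C^1$ in the evaluation time, the Lipschitz hypothesis in the distribution-independent uniqueness theorem of [13] can be relaxed to (5.2) and no further. For finite action sets and two-exponential discounting, no decidable condition characterizes the existence of a regular equilibrium, or the uniqueness of a measurable one. Shortening the horizon does not help. Since the examples are distribution-independent, these lower bounds also apply to any distribution-dependent class that contains them.

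The proof of Proposition 2.3 finds a strategy with total incentive to deviate $O(1/N)$ in $N$ steps, in line with the infinite-horizon estimates of [7]. By Theorem 4.1(c), there is no always-terminating rule for choosing $N$ from the data that guarantees a small error in the value, even if the rule need only be correct when the equilibrium is unique.

Our constructions use exact cancellations and a large number of states, and we do not claim that they survive perturbation. We do not know whether Theorems 4.1 and 4.2 hold for hyperbolic discounting, or how few states suffice.
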